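# Fine-Tuning under Feedback: Generalization Bounds and Minimax Rates for Dynamic Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic recommender is trained on interactions that its earlier versions helped to produce. The generalization bounds of Yoo et al. (WWW 2024) for fine-tuning and retraining treat different time periods as independent, which excludes this feedback. We remove that requirement and let each period's distribution depend arbitrarily on the past.

For a loss class of pseudo-dimension $V$ and periods of $m$ samples, we show that fine-tuning and retraining can both stall at excess loss $\sqrt{V/m}$, even with no distribution shift. We then propose **CH**aining in t**IME** (CHIME). For any weighting of the past, CHIME recovers the independent-data bound, up to constants and a $\log^*$ factor, plus one new term of order $(V/m)\log(e+m/V)$. It needs neither mixing nor finite sequential complexity.

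A feedback term is unavoidable. Consider classes that also have bases of size $V$, with $T$ periods, $m\ge V\ge2$, and shift at most $\Delta$ per period. We prove that their minimax excess loss is, up to universal constants,
$$\min_{1\le r\le T}\Big\{r\Delta+\sqrt{\tfrac{V}{mr}}+\tfrac Vm\,r^{-1/V}\Big\}.$$
For $m<V$, learning is impossible in the worst case. We also give a data-driven restart rule and a guarantee on user-side performance disparity.

## 1 Introduction

Recommender systems are updated as new interactions arrive, and each update must decide how far to trust old data. Yoo et al. [1] analyze this decision in their study of user-side fairness. They model both fine-tuning and retraining as minimizing a weighted empirical loss $\sum_t\alpha_t\mathcal L^{\mathcal D_t}$ over datasets $\mathcal D_t$ of size $m_t$. Their two theorems are derived from one bound on the excess loss at test period $T$:
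$$2\sum_{t<T}\alpha_td_{t,T}+4\sqrt{\sum_{t<T}\frac{\alpha_t^2\log m_t}{m_t}\log\frac2\delta}.\tag{1}$$
Here $d_{t,T}$ measures distribution shift, and the capacity of the model class is normalized to one.

The proof of (1) uses independence across periods. In deployment, however, the model trained at period $t$ determines what users see at period $t+1$ [2]. Existing theory does not cover this situation at comparable rates. Refinements of (1) assume independence [3, 4, 5] or mixing [6, 7]. The bounds of Kuznetsov and Mohri [8] allow arbitrary dependence, but they involve sequential complexities, which need not vanish even for one-dimensional thresholds.

Extending (1) raises three challenges.

**(C1) Overfitting that shift measures miss.** Feedback can align the noise of all periods in favor of one bad model without changing any model's true loss.

**(C2) Discontinuous metrics.** Ranking metrics are threshold functions of scores, so the model class cannot be discretized in advance.

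**(C3) Lack of a benchmark.** Lower bounds for independent data do not reveal whether feedback has a cost of its own.

Our contributions are as follows.

- **Problem.** Under feedback, weighted empirical risk minimization can fail to gain anything from history (Theorem 1).
- **Algorithm.** CHIME replaces the weighted loss by a telescoping sum whose terms are estimated on successive stretches of time. It satisfies a bound of the form (1) under arbitrary feedback, with one additional term (Theorem 2).
- **Theory.** For classes with small bases, we determine the minimax rate up to universal constants, including an exact threshold at $m=V$ (Theorem 3).
- **Restart and fairness.** The guarantee extends to an unknown amount of shift and to the disparity between user groups (Corollaries 1 and 2).

## 2 Problem Definition

**Notations.** Training periods are $t=0,\dots,T-1$, and the test period is $T$. A model $W\in\mathbb W$ has loss $\ell(W,z)\in[0,1]$ on a data tuple $z$. The class $\{\ell(W,\cdot)\}$ has pseudo-dimension at most $V\ge1$. We write $\mathcal L^{\mathcal D_t}$ for the average loss on $\mathcal D_t$. The letters $c,C$ denote positive universal constants. The iterated logarithm $\log^*n$ counts how often $\log_2$ must be applied to bring $n$ to at most 1.

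**Closed-loop recommendation.** Before period $t$, the environment chooses a distribution $P_t$ as an arbitrary function of the past. The dataset $\mathcal D_t$ then consists of $m_t$ independent draws from $P_t$. Let
$$\mathcal L_t(W):=\int\ell(W,z)\,dP_t(z),\qquad \mathcal L_t^*:=\inf_W\mathcal L_t(W).$$
These quantities are random. The special case of deterministic $P_t$, in which the periods are independent, is the *open loop*.

**Distribution shift.** We use the measure of [1], which builds on [9, 10]:
$$d_{s,t}:=\sup_{W,W'}\big||\mathcal L_s(W)-\mathcal L_s(W')|-|\mathcal L_t(W)-\mathcal L_t(W')|\big|+\inf_W(\mathcal L_s+\mathcal L_t)(W)-\mathcal L_s^*-\mathcal L_t^* .$$
Its cumulative version is $\vec d_{t,T}:=\sum_{s=t}^{T-1}d_{s,s+1}$. Both depend only on the true losses, so two mutually singular distributions can have zero shift.

**User-side fairness.** Each tuple carries a sensitive attribute $a\in\{0,1\}$. For a metric $h(W,z)\in[0,1]$, such as Hit@$K$, the performance disparity is
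$$\mathrm{PD}_t(W):=\mathbb E_{P_t}[h(W,z)\mid a=0]-\mathbb E_{P_t}[h(W,z)\mid a=1].$$

**Problem 1 (Dynamic learning under feedback).**
*Input:* datasets $\mathcal D_0,\dots,\mathcal D_{T-1}$ from a closed loop.
*Output:* a model $\widehat W\in\mathbb W$ with small excess loss $\mathcal L_T(\widehat W)-\mathcal L_T^*$.

## 3 CHIME: A Dynamic Learner for Closed Loops

We state the main bounds in §3.1 and describe the algorithm in §3.2. Restart and fairness are treated in §3.3 and §3.4. All proofs are in Appendix A.

### 3.1 Fine-Tuning and Retraining under Feedback

Fix deterministic weights $\alpha_t\ge0$ that sum to one. Their effective sample size is
$$n:=\Big(\sum_{t<T}\alpha_t^2/m_t\Big)^{-1}.$$
In [1], fine-tuning corresponds to $\alpha_0=\gamma^{T-1}$ and $\alpha_t=(1-\gamma)\gamma^{T-t-1}$ for $t\ge1$. Retraining corresponds to $\alpha_t\propto m_t$. Feedback defeats both, and every other fixed weighting.

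**Theorem 1 (Weighted minimization stalls).** *Let $V\ge2$ and $m_t\ge V$ for all $t$. For any weights $\alpha$, there are a class of pseudo-dimension at most $V$ and a closed loop with $\mathcal L_0=\dots=\mathcal L_T$ such that the following holds. With probability at least $1/16$, every minimizer of $\sum_t\alpha_t\mathcal L^{\mathcal D_t}$ has excess loss*
$$\frac18\sum_{t<T}\alpha_t\sqrt{V/m_t}.$$

Thus the learner itself has to change. CHIME takes a capacity parameter $v\ge V$ and a depth $J\ge1$. Define
$$\kappa_0:=n/v,\qquad \kappa_{j+1}:=\log_2\kappa_j .$$
We require $\kappa_0\ge16$ and call $J$ *admissible* if $\kappa_J\ge2$. The largest admissible depth $J^*$ satisfies $J^*\le\log^*n$ and $\kappa_{J^*}<4$.

**Theorem 2 (Generalization under feedback).** *Let $\delta\in(0,1)$, $v=V+\log(6/\delta)$ and $n\ge16v$, and let $J$ be admissible. In every closed loop, with probability at least $1-\delta$, the output of CHIME satisfies*
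$$
\mathcal L_T(\widehat W)\le\mathcal L_T^*
+32\min\Big\{J\sum_{t<T}\alpha_td_{t,T},\ \sum_{t<T}\alpha_t\vec d_{t,T}\Big\}
+C\sqrt{\frac{v\kappa_J}{n}}
+C\phi ,\tag{2}
$$
*where*
$$\phi:=\sum_{t<T}\alpha_t\frac{V\log(e+m_t/V)}{m_t}.$$
*In an open loop, the same output satisfies (2) with $\phi$ replaced by $0$ and $\kappa_J$ replaced by $1$.*

The three error terms correspond to distribution shift, learning error and feedback. The depth trades the first against the second:

- With $J=1$, the shift term is that of (1) up to a constant, and $\kappa_1=\log_2(n/v)$.
- With $J=2$, this logarithm becomes a double logarithm.
- With $J=J^*$, it disappears. The cost is a $\log^*n$ factor on $d_{t,T}$, and no extra factor on $\vec d_{t,T}$.

For example, take the fine-tuning weights with $m_1=\dots=m_{T-1}\le m_0$ and $J=J^*$. The last two terms of (2) are then at most
$$C\sqrt{\Big(V+\log\frac6\delta\Big)\Big(\frac{\gamma^{2T-2}}{m_0}+\frac{1-\gamma}{(1+\gamma)m_1}\Big)}+C\,\frac{V\log(e+m_1/V)}{m_1}.$$
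(The fine-tuning theorem of [1] prints $\frac{1+\gamma}{1-\gamma}$ where the geometric sum in (1) gives $\frac{1-\gamma}{1+\gamma}$. We compare with the stronger form (1).)

In an open loop, Theorem 2 with $J=1$ gives (1) up to constants and without the factors $\log m_t$. In a closed loop, it lowers the cost of feedback from $\sqrt{V/m}$ to nearly $V/m$.

### 3.2 Chaining Strategy

Feedback cannot bias the evaluation of a model that was chosen before the evaluation data arrived. CHIME applies this fact repeatedly. Each block of data reduces the current candidates to a smaller set of representatives, and estimates the loss difference between each candidate and its representative. Later blocks estimate only the losses of the representatives, which addresses (C1). The representatives are chosen from the data, which addresses (C2).

> **Algorithm 1: CHIME.**
> **Input:** datasets, weights $\alpha$, capacity $v$, admissible depth $J$.
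>
> 1. List the tuples $z_1,z_2,\dots$ in time order, and let $t(i)$ be the period of $z_i$. Give $z_i$ the mass $q_i:=\min\{\alpha_{t(i)}/m_{t(i)},1/n\}$. Discard tuples of mass zero.
> 2. Cut the list into consecutive blocks $B_0,\dots,B_J$. Block $B_0$ is the shortest initial run of mass at least $\frac18$. For $0<j<J$, block $B_j$ is the shortest next run of mass at least $\frac18(\frac1J+\frac1{\kappa_j})$. Block $B_J$ is the remainder.
> 3. Rescale the masses in each block to weights $w_i$ that sum to one. Put $\widehat L_j(W):=\sum_{i\in B_j}w_i\ell(W,z_i)$.
> 4. Let $\mathcal C_0:=\mathbb W$. For $j=0,\dots,J-1$, use the distance $\sum_{i\in B_j}w_i|\ell(W,z_i)-\ell(W',z_i)|$. Let $\mathcal C_{j+1}$ be a maximal subset of $\mathcal C_j$ whose pairwise distances exceed $\kappa_j^{-4}$. Let $\pi_j$ send each member of $\mathcal C_j$ to a nearest member of $\mathcal C_{j+1}$.
> 5. For $W\in\mathcal C_0$, put $W_0:=W$ and $W_{j+1}:=\pi_j(W_j)$. Define
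> $$\widehat{\mathcal L}(W):=\sum_{j<J}\big(\widehat L_j(W_j)-\widehat L_j(W_{j+1})\big)+\widehat L_J(W_J).\tag{3}$$
>
> **Output:** any $\widehat W$ with $\widehat{\mathcal L}(\widehat W)\le\inf\widehat{\mathcal L}+1/n$.

Only block $B_0$ faces the whole class, and it is the sole source of the term $\phi$.

### 3.3 Restart Strategy

The time from which to restart can be chosen without knowing the shift.

**Corollary 1 (Data-driven restart).** *Suppose that $m_t=m$ for all $t$. There is a learner, depending only on the class and $\delta$, with the following property in every closed loop. With probability at least $1-\delta$, its excess loss is at most*
$$C\min_{1\le r\le T}\Bigg\{\min\Big\{\vec d_{T-r,T},\ \log^*(mr)\max_{T-r\le t<T}d_{t,T}\Big\}+\sqrt{\frac{V+\log(\log(4r)/\delta)}{mr}}\Bigg\}+C\,\frac{V\log(e+m/V)}m .$$

This is a closed-loop counterpart of the guarantee that Mazzetto and Upfal [4] prove for independent data.

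### 3.4 Fairness Guarantee

The estimate (3) is accurate for all models at once. It therefore also handles objectives that are not averages over tuples.

Let $\mathcal H$ consist of the functions $\ell(W,\cdot)$, $h(W,\cdot)\mathbf 1[a=b]$ and $\mathbf 1[a=b]$, for $W\in\mathbb W$ and $b\in\{0,1\}$. Suppose that $\mathcal H$ has pseudo-dimension at most $V$. Let $\varepsilon$ be the sum of the three error terms in (2), with $d_{s,t}$ replaced by $\sup_{f\in\mathcal H}|P_sf-P_tf|$.

**Corollary 2 (User-side fairness).** *Take the parameters of Theorem 2, and suppose that each group has probability at least a known $p>0$ under $P_T$. CHIME on $\mathcal H$ yields estimates such that, with probability at least $1-\delta$,*
$$\sup_W|\widehat{\mathcal L}(W)-\mathcal L_T(W)|\le\varepsilon,\qquad \sup_W|\widehat{\mathrm{PD}}(W)-\mathrm{PD}_T(W)|\le4\varepsilon/p .$$
*On this event, for every $\lambda\ge0$ and every 1-Lipschitz $g$, a minimizer of $\widehat{\mathcal L}+\lambda g(\widehat{\mathrm{PD}})$ minimizes $\mathcal L_T+\lambda g(\mathrm{PD}_T)$ to within $2\varepsilon(1+4\lambda/p)$.*

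Both penalties of [1], namely $g(x)=\log(1+e^x)$ and $g(x)=\log(1+e^{|x|})$, are 1-Lipschitz. The metric $h$ may be discontinuous.

## 4 Optimality

We now address (C3), using one more notion of complexity.

**Definition 1 (Basis number).** A model $W$ *satisfies* a constraint $(z,y)$ if $\ell(W,z)\le y$. The class has *basis number* at most $V$ if there is a rule $\sigma$ with two properties for every finite satisfiable set $A$ of constraints:

- The model $\sigma(A)$ satisfies $A$.
- Some $A_0\subseteq A$ with $|A_0|\le V$ has $\sigma(A')=\sigma(A)$ whenever $A_0\subseteq A'\subseteq A$.

This is a one-sided form of proper stable compression [11, 12]. For example, consider a linear scorer in $\mathbb R^k$ with loss $1-\mathrm{Hit@}1$ against $\mu$ negative items, counting ties as misses. Its pseudo-dimension is $O(k\log(\mu+1))$. Its basis number is at most $k$, by Carathéodory's theorem applied to the minimum-norm solution with unit margins.

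For a given class, consider the minimax expected excess loss over closed loops with $m_t=m$ and $d_{t,t+1}\le\Delta$ for all $t$. Let $\mathfrak R$ be the supremum of this value over classes whose pseudo-dimension and basis number are at most $V$.

**Theorem 3 (Minimax rate).** *Let $V\ge2$, $T\ge1$ and $0<\Delta\le1$.*

*(a) If $m<V$, then $\mathfrak R=1$.*

*(b) If $m\ge V$, then, up to universal constants,*
$$\mathfrak R\asymp\min_{1\le r\le T}\Big\{r\Delta+\sqrt{\frac V{mr}}+\frac Vm\,r^{-1/V}\Big\}.\tag{4}$$

With a long enough history, (4) is of order
$$\Delta+(V\Delta/m)^{1/3}+(V/m)^{V/(V+1)}\Delta^{1/(V+1)}.$$
The first two terms are the classical rate for independent data [13, 14]. For fixed $V$ and $m$, feedback therefore changes the exponent of $\Delta$ from $1/3$ to $1/(V+1)$.

The lower bound also applies when only the pseudo-dimension is restricted. If $T\le2^V$, then $r^{-1/V}\ge1/2$. In that range, no learner can improve the term $\phi$ of Theorem 2 by more than its logarithm.

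**Table 1.** Worst-case order of the excess loss with $T$ periods of size $m\ge V$, negligible shift and constant confidence.

| Learner | Open loop | Closed loop |
|---|---|---|
| Weighted minimization, best fixed weights | $\sqrt{V/(mT)}$ | at least $\sqrt{V/m}$ |
| CHIME | $\sqrt{V/(mT)}$ | at most $\sqrt{V/(mT)}+\frac Vm\log(e+\frac mV)$ |
| Minimax, basis number at most $V$ | $\sqrt{V/(mT)}$ | $\sqrt{V/(mT)}+\frac VmT^{-1/V}$ |

## 5 Related Work

**Learning under shift.** Bound (1) adapts the multi-source analysis of Ben-David et al. [10]. For independent data, the optimal rate under bounded drift is due to Barve and Long [13] and Long [14]. Mohri and Muñoz Medina [3] give discrepancy bounds, and [4, 5] adapt to unknown drift. Hanneke and Yang [6] allow mixing processes. Brock and Nagler [7, 15] obtain fast rates and finer drift terms under mixing and curvature conditions. Those fast rates are complementary to our results.

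**Arbitrary dependence.** The closest work is that of Kuznetsov and Mohri [8], who also measure shift through conditional losses. They control the weighted empirical loss by sequential covering numbers [16]. By Theorem 1, no bound on that loss can give the rate of Theorem 2. Wu, Grama and Szpankowski [17] and Blanchard and Kpotufe [18] study online regret against restricted adversaries. They restrict the number or the family of available distributions, whereas we constrain the true losses and evaluate a single final model.

**Techniques.** Our proofs draw on several known ideas:

- Building a cover on one sample and validating it on another is due to Buescher and Kumar [19]; see also [20].
- Separate estimation of the terms of a telescoping sum appears in multilevel Monte Carlo [21] and in chaining-based mean estimation [22].
- Lemma 3 is an offset symmetrization argument in the style of [23].
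- The restart rule is the intersection form of Lepski's method [24].
- Theorem 1 adapts the block-majority adversary of [25].
- One level of our lower-bound construction is Blakley's hyperplane secret sharing [26].

To our knowledge, the new ingredients are running the chain forward in time to handle dependence, and nesting the secret-sharing scheme without increasing its dimension.

## 6 Conclusion

Guarantees for fine-tuning and retraining extend to arbitrary feedback once the weighted loss is replaced by (3). Feedback has an unavoidable cost, which we have determined for classes with small bases.

Several limitations remain. Our constants are larger than those in (1), and CHIME is not claimed to be computationally efficient. Without small bases, the feedback term is known only up to a logarithm, and only for $T\le2^V$. We do not know whether the factor $J$ in (2) is necessary. Finally, the hard class in Theorem 3 is artificial, so particular recommendation models may admit faster rates.

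## A Theoretical Analyses

### A.1 Assumptions

**Assumption 1 (Sampling within a period).** There is a filtration $(\mathcal F_t)$ such that $P_t$ and $\mathcal D_0,\dots,\mathcal D_{t-1}$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the tuples of $\mathcal D_t$ are i.i.d. from $P_t$. The sizes $m_t$ are deterministic.

**Assumption 2 (Capacity).** The losses lie in $[0,1]$ and have pseudo-dimension at most $V$.

Assumption 2 takes the place of the subgaussian condition of [1], whose scale parameter is presented there as a generalized pseudo-dimension. As usual, we take suprema and selections to be measurable. This is automatic for countable spaces, and all our lower-bound classes are finite.

We use two standard facts about a class satisfying Assumption 2.

**(F1)** For any probability measure $Q$ and $0<\rho\le1$, a subset with pairwise $L_1(Q)$ distances exceeding $\rho$ has at most $e(V+1)(2e/\rho)^V\le(30/\rho)^V$ elements [27].

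**(F2)** Let $z_i$ be independent, let $w_i\ge0$ be fixed, and let $x\ge0$. With probability at least $1-e^{-x}$,
$$\sup_W\Big|\sum_iw_i\big(\ell(W,z_i)-\mathbb E\,\ell(W,z_i)\big)\Big|\le C\|w\|_2\sqrt{V+x}.$$
This follows from (F1), symmetrization, Dudley's entropy bound and the bounded differences inequality [28].

### A.2 Proof of Theorem 2

We first check that the blocks exist. Since $2^x\ge2x$ for $x\ge2$, we have $\kappa_{j-1}\ge2\kappa_j$ for $1\le j\le J$. Therefore
$$\sum_{j=0}^J\kappa_j^{-1}\le1,\qquad\sum_{j=1}^J\kappa_j\le2\kappa_1,\qquad\sum_{j=1}^J\kappa_j^2\le2\kappa_1^2,\qquad \frac Jn\le\frac{\log_2n}n\le\frac14.\tag{5}$$
The inequality $(x-1/n)_+\le nx^2/4$ shows that truncation removes mass at most $1/4$. Each block overshoots its target by at most $1/n$. Hence $B_0,\dots,B_{J-1}$ exist, and $B_J$ has mass at least $\frac34-\frac18-\frac14-\frac Jn\ge\frac18$. It follows that
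$$w_i\le8q_i\ \text{ on }B_0\cup B_J,\qquad w_i\le8\min\{J,\kappa_j\}\,q_i\ \text{ on every }B_j.\tag{6}$$

Put $\bar L_j:=\sum_{i\in B_j}w_i\mathcal L_{t(i)}$. Let $\bar{\mathcal L}$ be (3) with $\bar L_j$ in place of $\widehat L_j$ and the same maps $\pi_j$. Write $\operatorname{osc}(f):=\sup f-\inf f$, which is a seminorm.

**Lemma 1 (Shift).**

*(a) We have $\operatorname{osc}(\mathcal L_s-\mathcal L_t)\le2d_{s,t}$. If $\mathcal L_s$ and $\mathcal L_t$ have a common minimizer, then $d_{s,t}\le\operatorname{osc}(\mathcal L_s-\mathcal L_t)$.*

*(b) Let $\|\cdot\|$ be $\operatorname{osc}$ or the supremum norm, and put $p_t:=\sum_{s=t}^{T-1}\|\mathcal L_s-\mathcal L_{s+1}\|$. Then*
$$\|\bar{\mathcal L}-\mathcal L_T\|\le16\min\Big\{J\sum_t\alpha_t\|\mathcal L_t-\mathcal L_T\|,\ \sum_t\alpha_tp_t\Big\}.$$

*Proof.* (a) The first claim is essentially in [1]. Let $E_t:=\mathcal L_t-\mathcal L_t^*$, and let $D$ be the supremum term in $d_{s,t}$. For all $W,W'$,
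$$E_s(W)\le|\mathcal L_s(W)-\mathcal L_s(W')|+E_s(W')\le D+E_t(W)+E_t(W')+E_s(W').$$
Taking the infimum over $W'$ and using symmetry gives $|E_s-E_t|\le d_{s,t}$, which proves the claim. With a common minimizer, $d_{s,t}=D$, and $D\le\operatorname{osc}(\mathcal L_s-\mathcal L_t)$ by the reverse triangle inequality.

(b) Regrouping the sum gives
$$\bar{\mathcal L}(W)-\mathcal L_T(W)=(\bar L_0-\mathcal L_T)(W_0)+\sum_{j=1}^J(\bar L_j-\bar L_{j-1})(W_j).$$
Composition with a map increases neither seminorm. Hence
$$\|\bar{\mathcal L}-\mathcal L_T\|\le\|\bar L_0-\mathcal L_T\|+\sum_{j=1}^J\|\bar L_j-\bar L_{j-1}\|.\tag{7}$$
The right side is at most $2\sum_j\|\bar L_j-\mathcal L_T\|\le2\sum_iw_i\|\mathcal L_{t(i)}-\mathcal L_T\|$. Now (6) gives the first bound.

For the second, put $\bar p_j:=\sum_{i\in B_j}w_ip_{t(i)}$. If $s\le t$, then $\|\mathcal L_s-\mathcal L_t\|\le p_s-p_t$. Averaging over pairs of tuples from consecutive blocks gives $\|\bar L_j-\bar L_{j-1}\|\le\bar p_{j-1}-\bar p_j$. So (7) is at most $2\bar p_0\le16\sum_t\alpha_tp_t$. ∎

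**Lemma 2 (Candidates fixed before a block).** *Let $B$ be a block with $w_i\le1/N$. Let $\mathcal G$ be a set of at most $e^b$ functions into $[-1,1]$, determined before the first tuple of $B$. Fix $\rho>0$ and $x\ge1$, and put $\Lambda:=b+x$. With probability at least $1-2e^{-x}$, every $g\in\mathcal G$ with $\sum_{i\in B}w_i|g(z_i)|\le\rho$ satisfies*
$$\Big|\sum_{i\in B}w_i\big(g(z_i)-P_{t(i)}g\big)\Big|\le2\sqrt{\rho\Lambda/N}+4\Lambda/N .$$

*Proof.* Fix $0<\lambda\le N/2$, a sign, and $g\in\mathcal G$. Put $Y_i:=\pm\lambda w_ig(z_i)$, so that $|Y_i|\le1/2$. Let $\mathbb E_i$ denote expectation given $\mathcal F_{t(i)}$ and all earlier tuples. Under this conditioning, $z_i$ has law $P_{t(i)}$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$,
$$\mathbb E_i\exp(Y_i-Y_i^2-\mathbb E_iY_i)\le(1+\mathbb E_iY_i)e^{-\mathbb E_iY_i}\le1 .$$
Iterate this inequality, and apply Markov's inequality and a union bound. With probability at least $1-2e^{-x}$, all $g\in\mathcal G$ satisfy
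$$\Big|\sum_iw_i\big(g(z_i)-P_{t(i)}g\big)\Big|\le\frac\lambda N\sum_iw_i|g(z_i)|+\frac\Lambda\lambda .$$
Choose $\lambda=\min\{N/2,\sqrt{N\Lambda/\rho}\}$. If the minimum is $N/2$, then $\rho\le4\Lambda/N$ and the bound is at most $4\Lambda/N$. Otherwise it is at most $2\sqrt{\rho\Lambda/N}$. ∎

**Lemma 3 (The whole class on one period).** *Let $z_1,\dots,z_k$ be i.i.d. from $P$. Put*
$$\Phi:=\sup_g\sum_{i\le k}\big(Pg-3g(z_i)\big),$$
*where $g$ ranges over the functions $|\ell(W,\cdot)-\ell(W',\cdot)|$. Then $\log\mathbb Ee^{\Phi/2}\le CV\log(e+k/V)$.*

*Proof.* Let $(z_i')$ be an independent copy of the sample, and write $g_i=g(z_i)$ and $g_i'=g(z_i')$. We have $g_i'-3g_i=2(g_i'-g_i)-(g_i'+g_i)$. By Jensen's inequality and random swaps of $z_i$ with $z_i'$,
$$\mathbb Ee^{\Phi/2}\le\mathbb E\sup_g\exp\sum_i\Big(\xi_i(g_i'-g_i)-\tfrac12(g_i'+g_i)\Big),$$
where the $\xi_i$ are independent uniform signs.

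Condition on the $2k$ points and put $\rho=\min\{1,V/k\}$. By (F1), there are at most $(30/\rho)^{2V}$ functions $g$ that approximate all the others with total absolute error at most $4k\rho\le4V$ on these points. This approximation changes the exponent by at most $6V$.

For fixed $g$, the expectation over the signs is at most
$$\exp\Big(\tfrac12\sum_i\big((g_i'-g_i)^2-g_i'-g_i\big)\Big)\le1 .$$
Hence $\mathbb Ee^{\Phi/2}\le(30/\rho)^{2V}e^{6V}$. ∎

**Lemma 4 (Sampling error).** *Let $v\ge V$, let $J$ be admissible, and let $x\ge1$. With probability at least $1-6e^{-x}$,*
$$\|\widehat{\mathcal L}-\bar{\mathcal L}\|_\infty\le C\Big(\sqrt{\frac{v\kappa_J+x}n}+\frac{\kappa_1x}n+\phi\Big).$$
*The bound improves in two cases.*

*(i) In an open loop, $\phi$ may be replaced by $0$ and $\kappa_J$ by $1$.*

*(ii) Suppose that $\mathcal C_0$ is a list determined before $B_0$, with $\log|\mathcal C_0|\le CV\kappa_1$. Then $\phi$ may be replaced by $0$.*

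*Proof.* We bound the error of each term in (3). For $j\ge1$, the set $\mathcal C_j$ is determined before $B_j$, and (F1) gives
$$\log|\mathcal C_j|\le V\log(30\kappa_{j-1}^4)\le Cv\kappa_j .$$
We will also use
$$v\kappa_1^2/n=\kappa_1^2/\kappa_0\le C\sqrt{v/n}.\tag{8}$$

*Terms $0<j<J$.* Apply Lemma 2 to all differences of losses of two members of $\mathcal C_j$. Use $N=n/(8\kappa_j)$ and $\rho=\kappa_j^{-4}$, and replace $x$ by $x+\log\kappa_j$. By maximality of $\mathcal C_{j+1}$, every pair $(W_j,W_{j+1})$ has distance at most $\rho$ on $B_j$. So the error of term $j$ is at most
$$C\kappa_j^{-1}\sqrt{(v+x)/n}+C(v\kappa_j^2+x\kappa_j)/n$$
for all $W$, except with probability $2e^{-x}/\kappa_j$. By (5) and (8), these errors sum to at most $C\sqrt{(v+x)/n}+C\kappa_1x/n$. The failure probabilities sum to at most $2e^{-x}$.

*Term $J$.* Apply Lemma 2 to the losses of $\mathcal C_J$, with $N=n/8$ and $\rho=1$. Since $v\kappa_J\le n$, the error is at most $C\sqrt{(v\kappa_J+x)/n}+Cx/n$, except with probability $2e^{-x}$.

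*Term $0$.* For each period $t$ that meets $B_0$, let $\omega_t$ be the common weight of its tuples in $B_0$. Let $\Phi_t$ be the variable of Lemma 3 for those tuples. With $g=|\ell(W_0,\cdot)-\ell(W_1,\cdot)|$, the error is at most
$$\sum_{i\in B_0}w_i\big(g(z_i)+P_{t(i)}g\big)\le4\kappa_0^{-4}+\sum_t\omega_t\Phi_t .$$
By (6), $\theta_t:=n\omega_t/8\le1$. Lemma 3 and concavity of $u\mapsto u^{\theta_t}$ give
$$\mathbb E\big[e^{\theta_t\Phi_t/2}\mid\mathcal F_t\big]\le\exp\big(C\theta_tV\log(e+m_t/V)\big).$$
Iterate over $t$ and apply Markov's inequality. Except with probability $e^{-x}$,
$$\sum_t\omega_t\Phi_t\le C\sum_t\omega_tV\log(e+m_t/V)+\frac{16x}n\le C\phi+\frac{16x}n,$$
where we used $\omega_t\le8\alpha_t/m_t$. This proves the general bound.

For (i), bound terms $0$ and $J$ by (F2) instead, using $\sum_iw_i^2\le8/n$ on both blocks. For (ii), bound term $0$ by Lemma 2 with $N=n/8$ and $\rho=\kappa_0^{-4}$. Its error is at most $C(\kappa_0^{-4}+(V\kappa_1+x)/n)$, which is absorbed using (8). ∎

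*Proof of Theorem 2.* By the choice of $\widehat W$,
$$\mathcal L_T(\widehat W)-\mathcal L_T^*\le\frac1n+\operatorname{osc}(\widehat{\mathcal L}-\mathcal L_T)\le\frac1n+\operatorname{osc}(\bar{\mathcal L}-\mathcal L_T)+2\|\widehat{\mathcal L}-\bar{\mathcal L}\|_\infty .\tag{9}$$
Lemma 1 bounds the middle term by the shift term of (2). Apply Lemma 4 with $x=\log(6/\delta)\le v$. By (8), $\kappa_1x/n\le C\sqrt{v/n}$. Case (i) gives the open-loop statement. ∎

### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For each power of two $r\le T$, put
$$\delta_r:=\frac{\delta}{2(1+\log_2r)^2},\qquad v_r:=V+\log(6/\delta_r).$$
Let $\widehat{\mathcal L}^{(r)}$ be the estimate (3) for uniform weights on the last $r$ periods, capacity $v_r$ and depth $J^*$. If $mr<16v_r$, set $\widehat{\mathcal L}^{(r)}=0$ instead. Define
$$\beta_r:=32\min\Big\{\vec d_{T-r,T},\ \log^*(mr)\max_{T-r\le t<T}d_{t,T}\Big\},\qquad \tau_r:=C_0\Big(\sqrt{\frac{v_r}{mr}}+\frac{V\log(e+m/V)}m\Big).$$
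For a large universal $C_0\ge4$, the proof of Theorem 2 and a union bound show that, with probability at least $1-\delta$,
$$\operatorname{osc}(\widehat{\mathcal L}^{(r)}-\mathcal L_T)\le\beta_r+\tau_r\quad\text{for all such }r.$$
Note that $\beta_r$ is nondecreasing and $\tau_{2r}\ge\tau_r/2$.

Let $\hat r$ be the largest $r$ for which some function $F$ satisfies $\operatorname{osc}(F-\widehat{\mathcal L}^{(s)})\le2\tau_s$ for all powers of two $s\le r$. The learner outputs a $1/(mT)$-minimizer of such an $F$.

Fix a power of two $r$. If $\beta_s\le\tau_s$ for all $s\le r$, then $\mathcal L_T$ itself shows that $\hat r\ge r$. Hence $\operatorname{osc}(F-\mathcal L_T)\le4\tau_r$. Otherwise, let $s\le r$ be the least power of two with $\beta_s>\tau_s$.

- If $s=1$, then $\operatorname{osc}(F-\mathcal L_T)\le3\tau_1+\beta_1\le4\beta_r$.
- If $s>1$, the previous argument applies at $s/2$. It gives $\operatorname{osc}(F-\mathcal L_T)\le4\tau_{s/2}\le8\tau_s\le8\beta_r$.

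Rounding an arbitrary $r$ down to a power of two completes the proof. ∎

*Proof of Corollary 2.* Apply Lemma 4, and Lemma 1(b) with the supremum norm, to $\mathcal H$. With probability at least $1-\delta$, every $P_Tf$ is estimated to within $\varepsilon$.

A group's mean performance is $A/B$, where $A=P_T(h(W,\cdot)\mathbf 1[a=b])$ and $B=P_T(a=b)\ge\max\{A,p\}$. Estimate it by $\widehat A/\widetilde B$, where $\widetilde B:=\max\{\widehat B,p\}$. Then
$$\Big|\frac{\widehat A}{\widetilde B}-\frac AB\Big|\le\frac{|\widehat A-A|+(A/B)|\widetilde B-B|}{\widetilde B}\le\frac{2\varepsilon}p .$$
Subtracting the two groups gives the disparity bound. The estimated objective is then uniformly within $\varepsilon(1+4\lambda/p)$ of the true one, which gives the last claim. ∎

### A.4 Proof of Theorem 3

#### Upper bound

Let $m\ge V$ and fix $r\le T$. If $r<32$, minimize the empirical loss of the last period. By (F2) and Lemma 1(a), the expected excess loss is at most $2\Delta+C\sqrt{V/m}$, which suffices.

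Now let $r\ge32$. Put $s=\lfloor r/2\rfloor$, $n=m(r-s)$ and $K=\lceil n/V\rceil$. Call the periods $T-r,\dots,T-r+s-1$ *early*.

**The learner.** Consider constraints $(z,y)$ in which $z$ is a tuple from an early period and $y\in\{0,1/K,\dots,1\}$. Let $\mathcal C_0$ contain $\sigma(A)$ for every satisfiable set $A$ of at most $V$ such constraints. Then $|\mathcal C_0|\le(en(K+1)/V)^V$.

Run CHIME on this list, with uniform weights on the last $r-s$ periods, $v=V$ and $J=J^*$. Here $n\ge16V$, and case (ii) of Lemma 4 applies. Integrating its tail bound, and using Lemma 1 as in (9), gives
$$\mathbb E\Big[\mathcal L_T(\widehat W)-\min_{\mathcal C_0}\mathcal L_T\Big]\le32r\Delta+C\sqrt{V/(mr)}.\tag{10}$$

**A good member of the list.** Let $W^\circ$ be an $\mathcal F_{T-r}$-measurable $1/K$-minimizer of $\mathcal L_{T-r}$. Put $y(z):=\lceil K\ell(W^\circ,z)\rceil/K$. For a sample $S$, write
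$$U(S):=\sigma\big(\{(z,y(z)):z\in S\}\big).$$
For early $t$, Definition 1 gives $U(\mathcal D_t)\in\mathcal C_0$. Let
$$\nu_t(S):=P_t\{z:\ell(U(S),z)>y(z)\},\qquad \nu_t:=\nu_t(\mathcal D_t).$$
Then $\mathcal L_t(U(\mathcal D_t))\le\mathcal L_t(W^\circ)+1/K+\nu_t$. Also, $\operatorname{osc}(\mathcal L_t-\mathcal L_T)\le2r\Delta$ for every $t\ge T-r$. Therefore
$$\min_{\mathcal C_0}\mathcal L_T-\mathcal L_T^*\le4r\Delta+\frac2K+\min_{t\text{ early}}\nu_t.\tag{11}$$

**The best early period.** Condition on $\mathcal F_t$, and let $S$ consist of $M\ge m$ draws from $P_t$. Among $M+1$ draws, deleting one outside a basis leaves $U$ unchanged, so the deleted constraint remains satisfied. By exchangeability,
$$\mathbb E\,\nu_t(S)\le V/(M+1).\tag{12}$$
Thus $\nu_t(S)\le2V/M$ with probability at least $1/2$.

A uniformly random subsample of size $m$ has the law of $\mathcal D_t$. Given $S$, it contains a basis of $S$, and hence has the same value of $U$, with probability at least
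$$\binom mV\Big/\binom MV\ge\Big(\frac m{eM}\Big)^V .$$
For $0<u\le2V/m$, choose $M=\lceil2V/u\rceil\le4V/u$. This gives
$$\mathbb P(\nu_t\le u\mid\mathcal F_t)\ge\frac12\Big(\frac{mu}{4eV}\Big)^V .$$
For $u>2V/m$, inequality (12) with $M=m$ gives $\mathbb P(\nu_t>u\mid\mathcal F_t)\le V/(mu)$. Conditioning successively on the $s$ early periods yields
$$\mathbb E\min_t\nu_t\le\int_0^\infty e^{-\frac s2\left(\frac{mu}{4eV}\right)^V}du+\int_{2V/m}^\infty\Big(\frac V{mu}\Big)^sdu\le\frac{4eV}m\Big(\frac2s\Big)^{1/V}+\frac V{ms}\le C\frac Vmr^{-1/V}.$$
Together with (10) and (11), this proves the upper bound in (4).

#### A class of nested affine spaces

Fix a prime $Q$ and put $Q_t:=Q^{V^{T-t}}$ for $0\le t\le T$. Thus $Q_t=Q_{t+1}^V$.

We build a rooted tree. A node of depth $t$ is a set of $Q_t^V$ elements with a fixed identification with the affine space $\mathbb F_{Q_t}^V$. For $t<T$, its children are its affine lines. Each line has $Q_t=Q_{t+1}^V$ elements, so it can in turn be identified with $\mathbb F_{Q_{t+1}}^V$.

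The model space $\mathbb W$ is the root. A tuple is either *blank*, with loss $0$, or an affine hyperplane $H$ of some node, with loss $\ell(W,H)=\mathbf 1[W\notin H]$.

**Lemma 5.** *This class has pseudo-dimension and basis number at most $V$.*

*Proof.* Two distinct points lie on only one line of a node. Hence the nodes that contain both points form a path from the root.

Suppose that hyperplanes $H$ and $H'$ of different nodes $X$ and $X'$ share two points. Then one node, say $X'$, is a descendant of the other, and it lies inside the line of $X$ through those points. That line lies in $H$, so $H'\subseteq H$.

Now take a family of hyperplanes with nonempty intersection, and a minimal subfamily with the same intersection. If two of its members meet in exactly one point, the subfamily has size $2\le V$. Otherwise, any two members share two points. By minimality and the previous paragraph, they all belong to one node. Each successive member then lowers the dimension of the intersection by one, so there are at most $V$ members.

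A shattered family has nonempty intersection and no redundant member, so its size is at most $V$. For the basis number, order $\mathbb W$ and let $\sigma(A)$ be the first model that satisfies $A$. The minimal subfamily serves as $A_0$. ∎

**Lemma 6.** *Fix $\epsilon_0,\dots,\epsilon_T\in[0,1]$. For every learner, there is a closed loop on this class with $d_{t,t+1}\le|\epsilon_{t+1}-\epsilon_t|+2/Q$ and expected excess loss at least*
$$\epsilon_T\Big(1-\frac1Q\Big)\Big(1-\frac1{Q^V}\Big)\Big(1-\binom mV\sum_{t<T}\epsilon_t^V\Big).$$

*Proof.* Draw $W^\star$ uniformly from $\mathbb W$, and let $X_0$ be the root. In period $t$, a tuple is blank with probability $1-\epsilon_t$. Otherwise it is a uniformly random hyperplane of $X_t$ through $W^\star$.

Let $A_t$ be the intersection of $X_t$ with all hyperplanes in $\mathcal D_t$. If $\dim A_t\ge1$, take the first direction parallel to $A_t$ in a fixed ordering. If $\dim A_t=0$, take a fixed direction. Let $X_{t+1}$ be the line of $X_t$ through $W^\star$ in that direction. For fixed $W^\star$, the law $P_t$ is a function of the earlier data, so this is a closed loop.

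*Shift.* We have $\mathcal L_t(W^\star)=0$. Any other point of $X_t$ lies on a fraction $(Q_t^{V-1}-1)/(Q_t^V-1)\le1/Q$ of the hyperplanes through $W^\star$. Points outside $X_t$ lie on none. Thus
$$\epsilon_t(1-1/Q)\le\mathcal L_t(W)\le\epsilon_t\qquad\text{for all }W\ne W^\star .$$
Lemma 1(a) gives the claimed bound on $d_{t,t+1}$.

*Information.* Call a period *good* if it contains at most $V-1$ nonblank tuples. By a union bound, all training periods are good with probability at least $1-\binom mV\sum_{t<T}\epsilon_t^V$.

We claim that if periods $0,\dots,t-1$ are good, then $W^\star$ is uniform on $X_t$ given their data and $X_0,\dots,X_t$. This holds for $t=0$. For the inductive step, every point of $X_t$ lies on the same number of hyperplanes. So the likelihood of $\mathcal D_t$ is constant for $W^\star\in A_t$ and zero elsewhere, and the posterior is uniform on $A_t$. In a good period $\dim A_t\ge1$, and the lines in the chosen direction partition $A_t$. Revealing $X_{t+1}$ therefore leaves $W^\star$ uniform on $X_{t+1}$.

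Given that all training periods are good, the learner thus outputs $W^\star$ with probability at most $1/|X_T|=Q^{-V}$. The stated bound holds on average over $W^\star$, and hence for some fixed $W^\star$. ∎

#### Lower bound

For part (a), take $\epsilon_t=1$ for all $t$. Since $m<V$, we have $\binom mV=0$. Letting $Q\to\infty$ in Lemma 6 gives $\mathfrak R=1$.

For part (b), put
$$\psi(r):=\sqrt{V/(mr)}+(V/m)r^{-1/V}.$$
Let $r$ be the least positive integer for which $r=T$ or $r\Delta\ge\psi(r)$. Given $\epsilon\le\psi(r)/4$, define
$$\epsilon_t:=\epsilon\ \text{ if }r=T,\qquad \epsilon_t:=\epsilon\Big(1-\frac{T-t}r\Big)_+\ \text{ otherwise}.$$
Then $\epsilon_T=\epsilon$, and consecutive values differ by at most $\Delta/4$. At most $r$ training periods have $\epsilon_t>0$.

**The feedback term.** Take $\epsilon=\frac V{2em}r^{-1/V}$ and $Q\ge4/\Delta$. Then
$$\binom mV\sum_{t<T}\epsilon_t^V\le r\Big(\frac{em\epsilon}V\Big)^V=2^{-V}\le\frac14 .$$
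Lemma 6 gives $\mathfrak R\ge\epsilon/4$.

**The learning term.** This step is the usual hypercube argument. Let $\mathbb W=\{\pm1\}^V$ and $\ell(W,(k,y))=\mathbf 1[W_k\ne y]$. The pseudo-dimension is at most $V$. So is the basis number, using the rule that sets unconstrained coordinates to $+1$.

Draw $\xi$ uniformly from $\{\pm1\}^V$. In period $t$, let $k$ be uniform on $\{1,\dots,V\}$, and let $y\in\{\pm1\}$ have conditional mean $\epsilon_t\xi_k$. Lemma 1(a) gives $d_{t,t+1}\le|\epsilon_{t+1}-\epsilon_t|$. The excess loss of $W$ is $\epsilon_T$ times the fraction of coordinates on which $W$ and $\xi$ differ.

Take $\epsilon=\frac14\sqrt{V/(mr)}$. Flipping one coordinate of $\xi$ changes the law of the data by Kullback–Leibler divergence at most
$$\frac{mr}V\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{3mr\epsilon^2}V=\frac3{16}.$$
By Pinsker's inequality, the total variation distance is below $1/2$. Each coordinate is therefore wrong with probability at least $1/4$, so $\mathfrak R\ge\epsilon/4$.

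**Combining the terms.** The two constructions give $\mathfrak R\ge c\,\psi(r)$. If $r>1$, then $(r-1)\Delta<\psi(r-1)\le2\psi(r)$, so the minimum in (4) is at most $4\psi(r)$.

If $r=1$, that minimum is at most $\Delta+\psi(1)$. In this case, use the hypercube once more, with $\epsilon_t=0$ for $t<T$ and $\epsilon_T=\Delta$. The data are then independent of $\xi$, so $\mathfrak R\ge\Delta/2$. This completes the proof. ∎

### A.5 Proof of Theorem 1

Put $A:=\sum_t\alpha_t\sqrt{V/m_t}\le1$. A tuple is $(k,x,y)$, where $k\in\{1,\dots,V\}$, $x$ is a half-integer and $y\in\{\pm1\}$. The class contains the threshold models $\theta\in\{1,\dots,2^T\}^V$, with loss $\mathbf 1[\operatorname{sgn}(\theta_k-x)\ne y]$. It also contains one model $W^\star$ with constant loss $\frac12-\frac A8$.

Among any $V+1$ tuples, two have the same $k$, and the threshold models realize at most three patterns on that pair. The class therefore realizes at most $3\cdot2^{V-1}+1<2^{V+1}$ patterns, so its pseudo-dimension is at most $V$.

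Let $I_{0,k}=\{1,\dots,2^T\}$. In period $t<T$, draw $k$ and $y$ independently and uniformly, and let $x$ be the half-integer that bisects $I_{t,k}$. Let $S_{t,k}$ be the sum of the labels observed with index $k$ in that period. Let $I_{t+1,k}$ be the upper half of $I_{t,k}$ if $S_{t,k}\ge0$, and the lower half otherwise. Finally, put $P_T=P_0$.

Every threshold model has true loss $1/2$ in every period. There is thus no shift, and every threshold model has excess loss $A/8$.

Let $\theta_k$ be the only element of $I_{T,k}$. This model agrees with a majority label for every $t$ and $k$. Its weighted empirical loss is $\frac12-G$, where
$$G:=\sum_t\frac{\alpha_t}{2m_t}\sum_k|S_{t,k}| .$$
With $u=m_t/V\ge1$, we have $\mathbb ES_{t,k}^2=u$ and $\mathbb ES_{t,k}^4\le u+3u^2\le4u^2$. Hölder's inequality gives $\mathbb E|S_{t,k}|\ge\sqrt u/2$, so $\mathbb EG\ge A/4$. Minkowski's inequality gives $(\mathbb EG^2)^{1/2}\le A/2$. By the Paley–Zygmund inequality,
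$$\mathbb P(G>A/8)\ge\frac14\cdot\frac{(\mathbb EG)^2}{\mathbb EG^2}\ge\frac1{16}.$$
On this event, $\theta$ has smaller weighted empirical loss than $W^\star$. Every minimizer is then a threshold model, with excess loss $A/8$. ∎
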